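# Choosing the Reward After the Abstraction: A Threshold at Three Objectives in General Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme State Aggregation (ESA) replaces any history-based environment by a small surrogate MDP whose optimal policies are near-optimal. Its states are built for a single reward function. We ask how many states $S$ are needed when there are $k$ objectives and their weights are chosen after the abstraction is fixed. Let $H=1/(1-\gamma)$ be the horizon and $A$ the number of actions, and fix a small optimality gap. ESA and a classical covering theorem give $\log S=O(AH^{k-1})$. We construct a non-Markovian abstraction with $\log S\le AH^{k-3+o(1)}$ for every $k\ge3$. We also exhibit finite MDPs with $O(\log H)$ actions which require $\log S=\Omega(H^{(k-3)/2})$. Thus $H^{o(1)}$ bits of state suffice for all weightings of three objectives, but not of four. The construction depends on remembering the agent's past actions. Ordinary state aggregation needs $\Omega(H)$ bits for three objectives, even in a fully observed MDP.

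## 1 Introduction

One reason to model a task as a Markov Decision Process (MDP) is that the model can be solved again when priorities change. A delivery robot may trade speed against energy and wear, and its operator may revise that trade-off daily.

General Reinforcement Learning (GRL) allows the environment to depend on the whole history, so an exact finite model need not exist. Nevertheless, Hutter [Hut16] showed that every environment has an abstraction of bounded size whose *surrogate* MDPs yield near-optimal policies. Majeed and Hutter [MH21b] reduced the size considerably. Their state consists of a rounded optimal value, an optimal action and the set of near-optimal actions. All three refer to one reward function, and nothing is guaranteed for another.

This paper studies the cost of an abstraction that works for every weighting of $k$ objectives. The cost changes character between three and four objectives. The intuition is as follows. By convexity, there are about $H^{(k-1)/2}$ essentially different weightings. An abstraction need not serve them all at once. It can serve a few, watch which actions the agent takes, and move on when those weightings have been ruled out. It has about $H$ steps for this search, and $H^{(k-1)/2}\le H$ exactly when $k\le3$.

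**Related Work.** For one objective and loss $\varepsilon H$, the bounds of [Hut16] and [MH21b] are, respectively,
$$S\le (2H^2/\varepsilon)^A\qquad\text{and}\qquad S\le 2A\,2^{A}H^2/\varepsilon .$$
Sequentializing the actions makes the dependence on $A$ polylogarithmic [MH21a, MH21b]. For $k$ objectives, the best horizon dependence we can derive from earlier results is
$$\log S=O_k\big(AH^{k-1}\varepsilon^{-(k-1)/2}\big)$$
(Proposition 3). For $k\ge3$ we prove
$$\log S\le A\,\varepsilon^{-2}(H/\varepsilon)^{k-3+o(1)}$$
(Theorem 11). For $k\ge4$, $\varepsilon\le1/16$ and $A\ge k\log_2H$, we show that some environments require
$$\log S=\Omega_k\big(H^{(k-3)/2}\big)$$
(Theorem 14).

Convexity of optimal values in the weights is standard in multi-objective planning [BN08, RVWD13]. Abstractions shared between tasks appear in [AALL18, LL20], and the sample complexity of tabular learning with many rewards is studied in [CZ26, Wan26]. These works do not bound the number of abstract states uniformly over environments. Inferring weights from actions is the idea of inverse reinforcement learning, see e.g. [AJS17]. We also use the range estimate for planar random walks [DE51] and the method of conditional expectations [ES73].

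**Notation.** $\Delta_k$ is the probability simplex in $\mathbb R^k$, and $\mathbf e_i$ is the $i$-th unit vector. An unmarked norm is the maximum norm. Asymptotic notation treats $k$ as fixed.

**Paper Structure.** Section 2 defines the problem and derives the bound that follows from ESA. Section 3 constructs the new abstraction. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem Setup

**General Reinforcement Learning.** There are $A$ actions and countably many percepts. A history $h$ is a finite alternating sequence of percepts and actions that ends in a percept. After action $a$, the environment draws a percept $e'\sim\mu(\cdot|ha)$ and pays an expected reward vector $r(ha)\in[0,1]^k$. The discount factor $\gamma$ is fixed, and $H:=1/(1-\gamma)$.

A weight $\theta\in\Delta_k$ defines the scalar reward $r_\theta:=\theta\cdot r$. We write $V^\pi(h,\theta)$ for the value of a policy $\pi$, and $V(h,\theta)$ and $Q(h,a,\theta)$ for the optimal values. The *gap* of an action is
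$$G(h,a,\theta):=V(h,\theta)-Q(h,a,\theta)\ge0 .$$

**Planning with a Surrogate MDP.** An abstraction is a map $\psi$ from histories onto a set of $S$ states. If the environment is an MDP and $\psi$ depends only on its current state, we call $\psi$ a *state aggregation*.

**Definition 1 (Surrogate MDP [Hut16, MH21b]).** For each state $s$ and action $a$, let $B(\cdot|sa)$ be any distribution on the histories mapped to $s$. The surrogate MDP has rewards and transitions
$$\bar r(sa)=\sum_hB(h|sa)\,r(ha),\qquad \bar\mu(s'|sa)=\sum_hB(h|sa)\sum_{e':\,\psi(hae')=s'}\mu(e'|ha).$$
Its optimal values under weight $\theta$ are $v(s,\theta)$ and $q(s,a,\theta)$.

A surrogate policy $\pi$ is optimal if at every state it uses only maximizers of $q$. Its *uplift* is the policy $h\mapsto\pi(\psi(h))$.

**Definition 2 (Reusable abstraction).** Let $0<\varepsilon<1$. An abstraction is *$\varepsilon$-reusable* if, for every $B$ and every $\theta\in\Delta_k$, the uplift $\pi$ of every surrogate policy that is optimal for $\theta$ satisfies
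$$V(h,\theta)-V^\pi(h,\theta)\le\varepsilon H\qquad\text{for all }h.$$

For $k=1$ this is the guarantee of [Hut16, MH21b]. As in those papers, the abstraction may depend on the environment.

**Extreme State Aggregation.** The direct approach stores an approximation of each function $Q(h,a,\cdot)$.

**Proposition 3.** *For $k\ge2$, every environment has an $\varepsilon$-reusable abstraction with $\log S=O\big(A(H^2/\varepsilon)^{(k-1)/2}\big)$.*

*Proof.* If the optimal action values vary by at most $\delta$ within each state, then uplifted optimal policies lose at most $2\delta H^2$ [Hut16]. Uniformly bounded, uniformly Lipschitz convex functions on a $d$-dimensional convex body have a uniform $\xi$-cover of size $\exp(O(\xi^{-d/2}))$ [Bro76]. Let the state name a nearest cover element to $Q(h,a,\cdot)/H$ for each $a$, with $d=k-1$ and $\xi=\varepsilon/(4H^2)$. ∎

## 3 Improved Upper Bound

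Our abstraction stores values only at a changing set of weights, called *probes*. If an action is clearly bad throughout a square of weights, even in the surrogate, then an agent who takes it has ruled out that square.

There are two difficulties. First, a probe cannot simply be discarded. The surrogate might overestimate the resulting states, which would corrupt its earlier decisions. We discard a probe only after the agent has lost more at that weight than such an overestimate could return. Second, this price depends on the curvature of $V$, and the environment can move curvature to wherever we are searching. We therefore search along a random walk, whose expected gain on a convex function is proportional to the same curvature.

Let $k\ge3$. We identify a weight with its first $k-1$ coordinates and put $r_y:=r^k+\sum_{i<k}y_i(r^i-r^k)$ for all $y\in\mathbb R^{k-1}$. The value of each policy is affine in $y$, with slopes in $[-H,H]$. Hence $V$, $Q$, $v$ and $q$ are convex in $y$ and $H$-Lipschitz for $\|\cdot\|_1$.

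Put $L:=\ln(H/\varepsilon)$. By shrinking $\varepsilon$ by a constant factor, we may assume that $L$ is sufficiently large in terms of $k$. Set
$$\ell:=\lceil\sqrt L\rceil,\quad m:=\lceil e^{2\sqrt L}\rceil,\quad K:=\lceil L^2\rceil,\quad M:=mK,\quad \eta:=2^{-\ell}\varepsilon/8 .$$
For a number $\rho\le1$ fixed in (2) below, let $\rho_j:=M^{j-\ell}\rho$ and $\Lambda_j:=\rho_j\mathbb Z^2$, for $0\le j\le\ell$. Then $K\ge288$ and $\rho_0\le e^{-2L}\le\eta/(128kH)$.

A *plane* is obtained by fixing coordinates $3,\dots,k-1$ at multiples of $\eta/(8kH)$ in $[0,1]$. For $k=3$ there is one plane. We work in each plane separately and identify it with $\mathbb R^2$.

**Boxes.** A *box* of level $j$ has a centre $x\in\Lambda_j$. Its *square* is $\{y:\|y-x\|\le4\rho_j\}$, and its *frame* consists of the four points $x\pm K\rho_j\mathbf e_i$. For a function $f$, let $\bar f$ be its average over the frame, and define
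$$\beta(f):=\bar f-f(x),\qquad \omega(f):=16\beta(f)/K,$$
$$\lambda_f(y):=\sum_{i=1}^2\frac{f(x+K\rho_j\mathbf e_i)-f(x-K\rho_j\mathbf e_i)}{2K\rho_j}\,(y_i-x_i),\qquad \tilde f:=f-\lambda_f .$$
For $y$ in the square, each frame value enters $\lambda_f(y)$ with a coefficient of absolute value at most $2/K$.

When $(h,a)$ is understood, we regard $V,Q,G$ as functions of the weight and write $\omega:=\omega(V)$. Note that $0\le\omega\le16H\rho_j$. The box is *rejected* at $(h,a)$ if
$$G(x)>8\omega+\eta .$$

**Lemma 4.** *The following hold for all $y$ in the square of a box.*

1. *If $f$ is convex, then $|\tilde f(y)-f(x)|\le\omega(f)$.*
2. *If the box is rejected, then $G(y)>2\omega+\eta/2$.*
3. *If it is not rejected, then $G(y)\le14\omega+2\eta$. If moreover it has level $0$, then $G(x)\le2\eta$.*

*Proof.* The function $\tilde f-f(x)$ takes equal nonnegative values at opposite frame points, and its frame average is $\beta(f)$. So it is at most $2\beta(f)$ on the frame. It vanishes at $x$, and $\|y-x\|_1\le8\rho_j$. Convexity gives the upper bound in part 1. The lower bound follows from $\tilde f(y)\ge2f(x)-\tilde f(2x-y)$.

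Next, $\omega(Q)=\omega+16(G(x)-\bar G)/K$. Since $G\ge0$, we also have $|\lambda_G(y)|\le8\bar G/K$. Applying part 1 to $V$ and $Q$ gives
$$|G(y)-G(x)|\le\omega+\omega(Q)+|\lambda_G(y)|\le2\omega+G(x)/2 .$$
Parts 2 and 3 follow. At level $0$ we use $8\omega\le128H\rho_0\le\eta$. ∎

**Walks.** The *walk* of a box of level $j\ge1$ and centre $x$ starts at a uniformly random site of $\Lambda_{j-1}$ within distance $2\rho_j$ of $x$. At a site $z$, consider the box of level $j-1$ centred at $z$, called the *child*. A *toss* has the following outcomes:

- With probability $1/2$, the walk *calls* the child and stays at $z$.
- Otherwise it moves to a uniformly random point of the child's frame.

The walk is over after $m^2$ tosses, or on reaching distance $\rho_j$ from its start. Its sites lie within $3\rho_j$ of $x$. Hence the square and frame of every child lie in the square of the parent.

**Lemma 5.** *Each site $y\in\Lambda_{j-1}$ with $\|y-x\|\le\rho_j$ receives a call with probability at least*
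$$p:=c_0/(K^2\ln m),\tag{1}$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Measure displacement in steps of length $K\rho_{j-1}$. The squared Euclidean displacement minus half the number of tosses is a martingale. So the walk reaches distance $m$ with probability at most $1/2$. It therefore makes at least $m^2/2$ tosses and $m^2/4$ calls in expectation.

The unstopped planar walk is at its starting point after $t$ tosses with probability $O(1/(t+1))$. Given that a site receives a call, it thus receives $O(\ln m)$ calls in expectation. Hence the set $Z$ of displacements at which calls occur satisfies $\mathbb E|Z|=\Omega(m^2/\ln m)$.

The set $Z$ is independent of the start, and every point of $y-Z$ is a possible start. So $y$ receives a call with probability $\mathbb E|Z|/(4M+1)^2$. ∎

We now fix
$$R_{\max}:=(2+2\ell\ln M)\,p^{-\ell},\qquad \rho:=\varepsilon/(8KR_{\max}).\tag{2}$$

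**Guards.** There is one *guard* for each plane and each $x^*\in\Lambda_\ell\cap[0,1]^2$. Its *top box* is the level-$\ell$ box at $x^*$. Its *targets* are the $M^{2\ell}$ points of $\Lambda_0$ in $x^*+[0,\rho)^2$. A guard maintains the following data.

- A set of *marked* targets, initially empty.
- A stack of boxes, initially empty. A nonempty stack begins with the top box, and each further box is a child of the preceding one. A box of level at least $1$ is *walking* when pushed, and may later become *closing*.
- Probes, each with a position $y$ and a *credit* $c\ge0$. The centre and four corners of the top square are permanent probes of credit $0$. A pushed box of level $j\ge1$ receives its own probes, of credit $0$, at the $N:=(8M+1)^2$ points of $\Lambda_{j-1}$ in its square.

When action $a$ is taken at $h$, the guard performs two operations. The result is its data at every successor history $hae'$.

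1. If the stack contains a rejected box, take the one of highest level. Mark all targets in its square. Remove it and all lower boxes, together with their probes.
2. Carry out exactly one of the following, according to the lowest remaining box.
   - **(a) It has level 0.** Do nothing.
   - **(b) It is walking.** Continue its walk. When a rejected child is called, mark the targets in that child's square and continue. When an unrejected child is called, push it and stop. If the walk is over before such a push, declare the box closing and stop.
   - **(c) It is closing.** Delete its probes with $c>2\omega$. Add $\eta\lfloor G(y)/\eta\rfloor$ to the credit of each of its other probes $y$. If it has no probes left, remove it.
   - **(d) The stack is empty.** If all targets are marked, unmark them all; this is a *reset*. In either case, begin a new *round* by pushing the top box.

The start of a walk is chosen when its box is pushed. Starts and tosses are not actually sampled. They are selected by a deterministic rule given in Lemma 9, so the guard's data are a function of the history.

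A probe present at $h$ is *firm for $a$* if it has credit $0$ and survives the update with credit $0$. The rules have the following property.

> **(F)** Suppose a box has its square marked in 1 or 2(b), or is treated in 2(c). Then its centre and corners are positions of probes that are firm for $a$. This always holds for the top box.

For the top box, use the permanent probes. For any other such box, the parent was walking at $h$, and the parent's probes are unchanged by this update.

**Definition 6 (Guarded abstraction).** Let $\delta:=\eta/(16H)$. The state $\psi(h)$ lists the probes of all guards. For each probe it records:

- its position $y$ and credit $c$;
- an action that is optimal at $h$ for weight $y$;
- for every action $a$, the integer $\lfloor Q(h,a,y)/\delta\rfloor$ and whether the probe is firm for $a$.

The next two lemmas hold for every surrogate MDP of $\psi$ and every selection rule.

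**Lemma 7 (Accuracy at probes).** *Let $y$ be a probe of credit $c$ at $h$, and let $s=\psi(h)$.*

1. *$v(s,y)\le V(h,y)+c+\eta/16$.*
2. *If $c=0$, then $v(s,y)\ge V(h,y)-\eta/16$.*
3. *If the probe is firm for $a$, then $q(s,a,y)\le Q(h,a,y)+\eta/16$.*

*Proof.* For a history $\dot h$ in $s$, define the convex function
$$q_{\dot ha}(y):=r_y(\dot ha)+\gamma\,\mathbb E_{e'}\,v(\psi(\dot hae'),y).$$
Then $q(s,a,\cdot)$ is the $B(\cdot|sa)$-average of these functions. Let $E$ be the supremum of $(v-V-c)_+$ over all histories and their probes. It is finite because all probes lie in a bounded region. We claim that
$$q_{\dot ha}(y)\le V(\dot h,y)+c+\gamma E.\tag{3}$$
In proving this, all quantities refer to $(\dot h,a)$.

If the probe survives, its new credit is at most $c+G(y)$. Then $q_{\dot ha}(y)\le Q(y)+c+G(y)+\gamma E$, which is (3).

Otherwise $y$ lies in the square of the box selected in operation 1 or treated in 2(c). Let $x$ be the centre of that box, and $g$ the least gap at its corners. By (F), $q_{\dot ha}\le Q+\gamma E$ at the corners. By Lemma 4,
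$$q_{\dot ha}-\lambda_V\le V(x)+\omega-g+\gamma E$$
at the corners, and hence on the whole square by convexity. Another use of Lemma 4 gives $q_{\dot ha}(y)\le V(y)+2\omega-g+\gamma E$. In operation 1 we have $g>2\omega$, and in 2(c) we have $c>2\omega$. This proves (3).

Values at a probe differ by at most $\delta$ within a state. Averaging (3) and maximizing over $a$ gives $E\le\delta+\gamma E$. Thus $E\le\delta H=\eta/16$, which is part 1.

Firmness is recorded in the state. So for a firm probe, $q_{\dot ha}(y)\le Q(\dot h,a,y)+\gamma E$ for every $\dot h$ in $s$. Part 3 follows.

For part 2, let $a$ be the recorded optimal action. Then $G(\dot h,a,y)=0$ for every $\dot h$ in $s$. By Lemma 4, no box whose square contains $y$ is rejected. Operation 2(c) neither deletes this probe nor raises its credit, so it is firm for $a$. The supremum $E'$ of $(V-v)_+$ over probes of credit $0$ therefore satisfies $E'\le\delta+\gamma E'$. ∎

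**Lemma 8 (Rejections are correct).** *Suppose a box is rejected at $(h,a)$, and its centre and corners carry probes that are firm for $a$. Then $v(\psi(h),y)-q(\psi(h),a,y)>\eta/4$ throughout its square.*

*Proof.* By Lemmas 4 and 7, the inequalities
$$q-\lambda_V<V(x)-\omega-\frac\eta2+\frac\eta{16},\qquad v-\lambda_V\le V(x)+\omega+\frac\eta{16}$$
hold at the corners. By convexity they hold on the square. Also $v(x)\ge V(x)-\eta/16$. Reflecting through $x$ and using convexity gives $v-\lambda_V\ge V(x)-\omega-3\eta/16$ on the square. Subtract the bound for $q$. ∎

The next lemma shows that the agent cannot lose much unless the guard marks all its targets and resets.

**Lemma 9 (Potential).** *There is a deterministic selection rule and, for each guard, a bounded function $\Phi$ on histories with $\Phi(h)\ge V(h,x^*)-\varepsilon H/4$, such that*
$$\Phi(h)\le r_{x^*}(ha)+\gamma\,\mathbb E_{e'}\Phi(hae')+\frac\varepsilon4+\frac{\varepsilon H}8\,\mathbf 1[\text{the guard resets at }(h,a)]\tag{4}$$
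*whenever the top box is not rejected at $(h,a)$.*

*Proof.* The potential combines the remaining length of the search with a linear functional of $V$.

*Step 1: remaining rounds.* From any configuration, consider a *dry run* that ignores the environment. It samples starts and tosses, and pushes every called child. A level-$0$ box marks its centre, if that is a target, and is removed at once. Any other box is removed once its walk is over and it has no child. An empty stack begins a new round, and there are no resets.

Let $R$ be the expected number of further rounds that the dry run begins while some target is unmarked. Apply Lemma 5 to the successive roundings down of a target to $\Lambda_{\ell-1},\dots,\Lambda_0$. This shows that each round marks that target with probability at least $p^\ell$. Hence
$$0\le R\le\sum_{i\ge0}\min\{1,M^{2\ell}(1-p^\ell)^i\}\le R_{\max}.$$

A sampled toss or start preserves $R$ on average. Beginning a round while some target is unmarked lowers it by $1$ on average. Marking a square in place of running its box cannot increase $R$, because the dry run of that box marks only targets in the square. Declaring a box closing, or removing a closing box, leaves $R$ unchanged.

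*Step 2: tokens.* Give each box of level at least $1$ a number $w$, equal to $1/2$ when the box is pushed. To *spend $t$ tokens* is to lower $w$ by $64t/K$. A box spends:

- $14$ tokens in the update that pushes it;
- $16$ tokens in the update that declares it closing;
- $14$ tokens in the update that deletes its last probes in 2(c).

In any other application of 2(c), let $Y$ and $Y'\neq\emptyset$ be its probe sets before and after deletion, and let $\Delta c(y)$ be the credit increments. The box then spends
$$2\,\frac{|Y|-|Y'|}{|Y|}+\frac1{|Y'|}\sum_{y\in Y'}t(y),\qquad t(y):=\min\{14,\Delta c(y)/\omega\},\tag{5}$$
where $0/0:=0$ and a positive number divided by $0$ is $\infty$.

Over the life of the box, the first terms in (5) sum to at most $2(1+\ln N)$. A surviving probe has $c\le2\omega$ before its increment. So when $c>0$,
$$t(y)\le\min\{14,2\Delta c/c\}\le7\ln(1+\Delta c/c).$$
Positive credits are at least $\eta$. They are $O(H)$ by Lemma 4, since a box treated in 2(c) is not rejected. Thus the values $t(y)$ of a single probe sum to $O(L)$ over time.

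Order the probes by deletion time. While the $i$-th last one belongs to $Y'$, we have $|Y'|\ge i$. The box therefore spends $O(L\ln N)=O(L^{3/2})$ tokens in total. This is at most $K/256$, so $w\in[1/4,1/2]$ at all times.

*Step 3: a linear functional.* We define $\Psi_b(f)$ for each box $b$ of the stack, from the lowest box upwards. Let $x$ be the centre of $b$. At level $0$, put $\Psi_b(f):=f(x)$. At higher levels, put
$$\Psi_b(f):=u-w(\bar f-u),$$
where
$$u:=\begin{cases}\Psi_{b'}(f)-\lambda_f(z)&\text{if $b$ has a child $b'$ on the stack, centred at $z$},\\ \tilde f(z)&\text{if $b$ is lowest and is walking at site $z$},\\ \text{the average of $\tilde f$ over the probes of $b$}&\text{if $b$ is closing}.\end{cases}$$
Let $\Psi$ be the functional of the top box, with $\Psi(f):=f(x^*)$ for an empty stack. For convex $f$ we claim
$$|u-f(x)|\le3\omega(f),\qquad f(x)-\beta(f)\le\Psi_b(f)\le f(x).\tag{6}$$

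The second statement is trivial at level $0$. Inductively, a child's centre and frame lie in the parent's square. So by Lemma 4 the child's $\beta(f)$ is at most twice the parent's $\omega(f)$, which gives the first statement. The second follows from
$$\Psi_b(f)=f(x)-w\beta(f)+(1+w)(u-f(x))$$
and $\tfrac92\omega(f)\le\beta(f)/4$.

We need four properties of $\Psi$.

- **(P1)** For convex $f$, removing a box and all lower boxes does not decrease $\Psi(f)$. For affine $f$, we have $\Psi(f)=f(x^*)$. Both statements follow from (6).
- **(P2)** A sampled toss does not decrease $\Psi(V)$ on average. A call lowers the walking box's $u$ by at most the child's $\beta(V)$, by (6). A move raises $u$ by exactly that amount on average.
- **(P3)** Spending $t$ tokens raises $\Psi_b(V)$ by at least $2t\omega$, because $\bar V-u\ge\beta(V)/2$. This compensates a decrease of $u$ by $t\omega$.
- **(P4)** Let $g$ be the gap at the centre of the lowest box if it has level $0$, the gap at its site if it is walking, and the average gap at its probes if it is closing. Then $\Psi(G)\le g\prod(1+w)$, where the product runs over the stacked boxes of level at least $1$. Indeed, $G\ge0$, and each box gives its own frame values coefficients of at most $2(1+w)/K-w/4\le0$.

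*Step 4: selection.* Put $D:=HK\rho=\varepsilon H/(8R_{\max})$. This bounds $\beta(V)$ for the top box. At each toss, together with the start of any child it pushes, select an outcome that maximizes
$$\Psi(V)-DR.$$
Do the same for the start of each round, and break ties in a fixed order.

By Step 1, (P1) and (P2), this quantity does not decrease in operation 1 or at a toss. It does not decrease when a round begins either: $\Psi(V)$ falls by at most $D$, and $R$ falls by $1$ on average. A reset lowers it by at most $DR_{\max}=\varepsilon H/8$.

*Step 5: paying for the action.* Suppose the top box is not rejected. Follow the update, but postpone a deletion in 2(c) that would leave no probes. The lowest box is then not rejected. Let it spend its tokens, and replace $V$ by $Q=V-G$ in $\Psi$. We check that the tokens cover all but $2\eta$ of the quantity $g$ in (P4), as well as any other change of $u$.

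- At level $0$, we have $g\le2\eta$ by Lemma 4.
- For a newly pushed box, or one about to lose its last probes, $g\le14\omega+2\eta$.
- For a box that has just become closing, the same bound holds. In addition, $u$ has fallen by at most $2\omega$.
- In the remaining case of 2(c), deletion lowers $u$ by at most $2\omega(|Y|-|Y'|)/|Y|$. Each $y\in Y'$ satisfies $G(y)\le t(y)\omega+2\eta$. These amounts match (5).

By (P3) and (P4), the net loss is at most $2\eta(3/2)^\ell\le\varepsilon/4$. Now carry out any postponed removal. Since $Q$ is convex, this costs nothing by (P1).

Write $\Psi',R'$ for the quantities after the update. We have shown
$$\Psi(V)-DR\le\Psi'(Q)-DR'+\frac\varepsilon4+\frac{\varepsilon H}8\mathbf 1[\text{reset}].$$
The functional $\Psi'$ is linear and does not depend on $e'$. By the Bellman equation and (P1),
$$\Psi'(Q)=r_{x^*}(ha)+\gamma\,\mathbb E_{e'}\Psi'\big(V(hae',\cdot)\big).$$
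Define $\Phi(h):=\Psi(V(h,\cdot))-DR$. Since $R'\ge0$, inequality (4) follows. By (6), $\Phi$ is bounded and $\Phi(h)\ge V(h,x^*)-D-DR_{\max}\ge V(h,x^*)-\varepsilon H/4$. ∎

**Theorem 10.** *With the selection rule of Lemma 9, the guarded abstraction is $\varepsilon$-reusable.*

*Proof.* Fix a surrogate, a weight $\theta$ and an uplifted optimal policy $\pi$. Rounding $\theta$ down gives a target $y$ of some guard with $\|\theta-y\|_1\le\eta/(8H)$. Every action used by $\pi$ has $v-q=0$ at $\theta$, and hence $v-q\le\eta/4$ at $y$.

By (F) and Lemma 8, these actions never reject this guard's top box and never mark $y$. The target may already be marked at the starting history, but after one reset it stays unmarked. So at most one reset occurs along any trajectory of $\pi$.

Iterating (4) from any history $h$ gives
$$V(h,x^*)-\frac{\varepsilon H}4\le\Phi(h)\le V^\pi(h,x^*)+\frac{\varepsilon H}4+\frac{\varepsilon H}8 .$$
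Passing from $x^*$ to $\theta$ changes the loss by at most $2H\big(2\rho+\eta/(8H)\big)\le\varepsilon H/4$. The total is less than $\varepsilon H$. ∎

**Theorem 11.** *Let $k\ge3$. Every environment has an $\varepsilon$-reusable abstraction with*
$$\log S\le A\,\varepsilon^{-2}\,(H/\varepsilon)^{k-3}\,e^{O(\sqrt L\,\ln L)}$$
*as $L=\ln(H/\varepsilon)\to\infty$. The implied constant depends only on $k$.*

*Proof.* There are $(H/\varepsilon)^{k-3}e^{O(\sqrt L)}$ planes. By (1) and (2), each has $O(\rho^{-2})=\varepsilon^{-2}e^{O(\sqrt L\ln L)}$ guards. A guard has at most $5+\ell N=e^{O(\sqrt L)}$ probes. A position, a credit and a rounded value each take $O(L)$ bits, so a probe takes $O(AL)$ bits. Marks, walks and tokens are computed from the history and are not stored in the state. ∎

The bound for $k=3$ also covers $k<3$, by repeating an objective.

## 4 Lower Bounds

We now build an MDP in which a small abstraction lets the surrogate keep promising an option that does not exist. Let $k\ge2$ and $\varepsilon\le1/16$. Let $H$ be sufficiently large in terms of $k$, and let $A\ge k\log_2H$.

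**Items.** Choose weights $\theta^1,\dots,\theta^n\in\Delta_k$ with last coordinate at most $1/8$ and pairwise Euclidean distances at least $10/\sqrt H$. A grid provides such weights with $n=2^d=\Theta(H^{(k-1)/2})$ and $n\le H^{(k-1)/2}$. Item $l$ has the reward vector
$$z^l:=\big(\tfrac12-\tfrac18\|\theta^l\|_2^2\big)\mathbf 1+\tfrac14\theta^l\in\big[\tfrac38,\tfrac34\big]^k .$$
For $l\ne i$,
$$\theta^i\cdot z^i-\theta^i\cdot z^l=\tfrac18\|\theta^i-\theta^l\|_2^2>12/H.\tag{7}$$

**The MDP.** We call its states *nodes*. The percept is the current node, and every node is a possible initial node. There is an absorbing *sink* with reward zero. At the other nodes, actions 1 and 2 behave as follows.

- At the node $o$, they pay zero and stay.
- At the node of item $l$, they pay $z^l$ and stay.
- There is a *hub* $(T,j)$ for each $T\subseteq\{1,\dots,n\}$ and each *index* $j\in T$. Action 1, *wait*, moves to $(T,j')$ with $j'$ uniform in $T$. Action 2, *leave*, enters a binary tree of depth $d$ belonging to this hub. Both pay zero.
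- In the tree they move left and right, and pay zero. Leaf $l$ is the node of item $l$ if $l\in T$, and the sink otherwise.

The *type* of a hub is its index. The type of an internal tree node is its position together with the index of its hub. Each item and $o$ has its own type. This makes $n^2+n+1\le2^{A-2}-2$ types.

The remaining $A-2$ actions are *tags*. Assign to each type a different nonempty proper subset of the tags, called its *good* tags. A good tag pays $\mathbf e_k$ and moves to $o$. Any other tag pays zero and moves to the sink.

Below, to *use* a history at $(s,a)$ means to concentrate $B(\cdot|sa)$ on it. The type of a history is that of its last node.

**Lemma 12.** *An $\varepsilon$-reusable abstraction separates sink histories from all others, and never merges histories of different types.*

*Proof.* Take the weight $\mathbf e_k$. Every node other than the sink has optimal value $H$, and a bad tag loses all of it.

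In every state that contains a sink history, use one for all actions. These states form a closed set with reward zero, so every action is optimal in them. If one of them contained another history, some optimal policy would take a bad tag there.

Now consider the other states. For each tag, use a history for which it is good, whenever one exists. Each such tag has surrogate value $H$ and is therefore optimal. So it must be good for all histories in the state. These histories thus have the same good tags, and hence the same type. ∎

Let $\mathcal F_s$ be the family of sets $T$ such that state $s$ contains a history ending at a hub of $T$. Given $T$ and $i\notin T$, call $s$ *deceptive* if some $T'\in\mathcal F_s$ satisfies $i\in T'$ and $|T'\setminus T|\ge n/8$.

**Lemma 13.** *If $\log_2(8S)\le n/16$, then there is a set $T$ with $1\le|T|\le n/2$ such that every state $s$ with $T\in\mathcal F_s$ is deceptive for all but at most $\log_2(8S)$ of the items $i\notin T$.*

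*Proof.* The families of size less than $2^n/(4S)$ together contain less than a quarter of all sets. Choose $T$ of the required size outside all of them.

Suppose $T\in\mathcal F_s$, and let $I$ be the set of exceptional items for $s$. Every $T'\in\mathcal F_s$ either has $|T'\setminus T|<n/8$ or is disjoint from $I$. By Hoeffding's inequality,
$$\frac1{4S}\le\frac{|\mathcal F_s|}{2^n}\le e^{-n/16}+2^{-|I|}\le\frac1{8S}+2^{-|I|}.$$
Hence $|I|\le\log_2(8S)$. ∎

**Theorem 14.** *In this MDP, every $\varepsilon$-reusable abstraction satisfies*
$$\log_2(8S)>\frac n{4\lceil H\rceil}=\Omega\big(H^{(k-3)/2}\big),$$
*and every $\varepsilon$-reusable state aggregation satisfies*
$$\log_2(8S)>\frac n{16}=\Omega\big(H^{(k-1)/2}\big).$$

*Proof.* Suppose the relevant bound fails, and take $T$ from Lemma 13. For each $i\notin T$ we construct a surrogate and evaluate it at $\theta^i$. By Lemma 12, every hub or tree state has an index. Call the state *foreign* if its index is not in $T$. We choose $B$ as follows.

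1. If a foreign state contains a history from which item $i$ is reachable, use such a history for all actions.
2. In a deceptive state that is not foreign, use for *wait* a history of a set $T'$ that witnesses the deception.
3. For all remaining pairs, use a history ending in a hub or tree of $T$ if the state contains one, and any history otherwise.

Put $W:=\gamma^{d+1}H\,\theta^i\cdot z^i$, so that $W\ge H/4$. By Lemma 12, item states have their true values, and every tag has value at most $H/8$. By rule 1, a deceptive foreign state has value at least $W$.

From a deceptive state that is not foreign, waiting leads to a hub history of $T'$. The new state is again deceptive, and it is foreign with probability at least $1/8$. So repeated waiting reaches a deceptive foreign state after $\tau$ steps, with $\mathbb E\tau\le8$.

Now consider a hub state that contains a history of $T$. By rule 3, leaving it can lead only to items in $T$. By (7), leaving is worth at most
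$$\max\{W-12\gamma^{d+1},\,H/8\}<(1-10/H)W .$$
We also have $\mathbb E\gamma^\tau\ge1-\mathbb E\tau/H$. Consequently:

> **(W)** At a hub state of $T$, *wait* is the only optimal action if repeated waiting reaches a deceptive foreign state within $10$ expected steps. In particular, this holds if the state is deceptive.

All hubs of $T$ have the same true optimal value $V_0\ge\frac38\gamma^{d+1}H\ge H/4$. It remains to choose $i$.

*General abstractions.* Start at a hub of $T$ and always wait. The law of this run does not depend on $i$. By Lemma 13, its first $\lceil H\rceil$ states have at most $n/4$ exceptional items between them. At least $n/2$ items lie outside $T$. So for some $i\notin T$, all these states are deceptive with probability at least $1/2$.

On this event the uplifted policy waits $\lceil H\rceil$ times, by (W). Its loss is at least $\frac12(1-e^{-1})V_0>H/16$, a contradiction.

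*State aggregations.* Each hub of $T$ now has a single state, with at most $n/16$ exceptional items. So for some $i\notin T$, at least half of these hubs have deceptive states. From the other hubs, waiting reaches a deceptive state within $2$ expected steps, by rule 3. Hence (W) applies at every hub of $T$. The uplifted policy waits forever and loses $V_0$, again a contradiction. ∎

Theorems 11 and 14 together give the threshold.

**Corollary 15.** *Fix $k\ge2$ and $\varepsilon\le1/16$, and let $A=\lceil k\log_2H\rceil$. Every environment has an $\varepsilon$-reusable abstraction with $\log S\le H^{o(1)}$ if and only if $k\le3$. For $k=3$, there are finite MDPs in which $\exp(H^{o(1)})$ history-dependent states suffice, while every $\varepsilon$-reusable state aggregation needs $\exp(\Omega(H))$ states.*

## 5 Conclusions

A surrogate MDP can serve all weightings of three objectives with $AH^{o(1)}$ bits of state, in every environment and for every choice of $B$. With four objectives, a power of $H$ is unavoidable. The savings come from using the agent's own actions to decide which weights still need attention. Non-Markovian abstractions can therefore be much smaller than state aggregations even when the environment is Markovian.

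Several questions remain. For $k\ge4$, the exponent of $H$ in $\log S$ lies between $(k-3)/2$ and $k-3$, and we have not determined it. The lower bounds use logarithmically many actions, so they do not cover binarized environments. The upper bound has a worse dependence on $\varepsilon$ than Proposition 3. Finally, like the earlier ESA bounds, it is an existence result that uses the true value functions. How to learn such an abstraction is open.
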